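# Non-Coherent Capacity of 1-Bit MIMO Fading Channels: Bounds Uniform in the SNR and the Number of Receive Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian block-fading channel with $n_t$ transmit antennas, $n_r$ receive antennas with 1-bit outputs, coherence time $T$, a peak power constraint, and no channel state information. Let $m=\min\{n_t,T\}$, $d=\min\{mT-\binom m2,\binom T2\}$ and $\gamma=\mathsf{snr}/(1+\mathsf{snr})$. We prove that, if $n_t\ge\beta T$, the capacity differs from $\frac{d}{2T}\ln(1+\gamma^2n_r/T)$ by at most $c_\beta T$, where $c_\beta$ depends only on $\beta>0$. The gap is a constant per degree of freedom. It holds for every $n_r\ge1$, every $T\ge2$ and every signal-to-noise ratio (SNR), including infinite SNR. Yang and Combes obtained this scaling for $n_t\ge T$ and $n_r\to\infty$, with a gap that diverges with the SNR, and asked for bounds that remove the divergence. Our result provides them. For $n_t\ge T$ and $n_r\to\infty$, we also give explicit bounds that become tight at low SNR.

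## I. Introduction

One-bit converters make large receive arrays affordable, but they make the fading coefficients hard to learn. It is therefore natural to ask what such an array can carry when nobody knows the channel. The output law then consists of Gaussian orthant probabilities, for which no closed form is known beyond dimension three.

For a channel matrix known at both ends, Mo and Heath [4] bounded the capacity at finite and infinite SNR, and Khan [5] studied its analyticity in the power. Without channel knowledge, low SNR expansions [6] and achievable rates [7] are available. The closest work is that of Yang and Combes [1], who applied the asymptotics of Clarke and Barron [3] to obtain the following.

**Proposition 0** (Yang and Combes [1, Thm. 2]). *Fix $n_t\ge T\ge2$ and $0<\mathsf{snr}<\infty$. As $n_r\to\infty$, the non-coherent capacity is*

$$C=\frac{T-1}{4}\ln\frac{n_r}{2\pi e}+\frac1T\ln\alpha+o(1),\qquad \alpha=\int\sqrt{\det J(q)}\,dq. \tag{1}$$

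*The integral runs over the admissible correlation vectors $q$, and $J(q)$ is the Fisher information matrix of one receive antenna.*

They evaluated $\alpha$ for $T\le3$. For general $T$, they showed that $C=\frac{T-1}4(\ln\frac{n_r}T+O(1))$ when $n_r\to\infty$ and then $T\to\infty$ at a fixed SNR. Their converse reveals the channel to the receiver. Its distance from their lower bound grows like $\frac{T-1}{8}\ln\mathsf{snr}$ at high SNR and like $\frac{T-1}4\ln(1/\mathsf{snr})$ at low SNR. The high SNR gap and the case $n_t<T$ are listed as open in [1, Sec. VII]. The sequel [2] treats other channels and constraints, again with $n_r\to\infty$ and all other parameters fixed.

Our contributions are as follows.

First, for $n_t\ge\beta T$, we prove

$$C=\frac d{2T}\ln\Big(1+\frac{\gamma^2n_r}{T}\Big)+O_\beta(T) \tag{2}$$

with no limit taken in any parameter (Theorem 1). This removes the divergence in the SNR and covers $n_t<T$. It also shows that the leading term is accurate as soon as $\gamma^2n_r/T$ is large, however large $T$ may be.

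Second, for $n_t\ge T$, we bound the term $\frac1T\ln\alpha$ in (1) within $\frac{T-1}2\ln(1+\mathsf{snr})$ by explicit expressions (Corollary 2). We do not determine $\alpha$ exactly for $T>3$, and the constant in (2) is not explicit.

The main difficulty is the converse at high SNR, where the correlation matrix may be singular and $J$ is unbounded. We measure perturbations of the input with a quadratic form that accounts for the distances of the unquantized outputs from zero. It is akin to the Dikin ellipsoid of interior-point methods [9]. We show that one ellipsoid serves for almost all receive antennas, and that it can be disclosed to the receiver at a small net cost.

Section II states the model and the main theorem. Section III proves the lower bound, and Sections IV and V prove the upper bound. Section VI treats asymptotic regimes, and Section VII lists open problems. The lemmas are proved in the Appendix.

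*Notations.* Information is in nats, and $\mathrm{KL}$ is relative entropy. We write $\mathbf I$ for the identity, $e_j$ for the coordinate vectors, $\mathcal B$ for the unit ball of $\mathbb R^T$, and $[T]=\{1,\dots,T\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. A matrix is *trapezoidal* if its $(i,j)$ entry vanishes for $i>j$. The letter $c$ denotes positive constants that may change from line to line. They are absolute, except in Section V and Appendices B–D, where they may depend on $\beta$.

We use the following standard fact [11, Sec. 4.4]. If $G$ has at most $T$ rows and columns, and its entries are independent and each zero, standard normal, or uniform on $[-1,1]$, then every moment of $\|G\|/\sqrt T$ is bounded independently of $T$.

## II. Problem formulation

### A. Channel model

In each coherence block, the receiver observes

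$$Y=\mathrm{sign}(HX+Z)\in\{\pm1\}^{n_r\times T}.$$

The matrices $H\in\mathbb R^{n_r\times n_t}$ and $Z$ have independent $\mathcal N(0,1)$ entries. They are redrawn in each block and are unknown to both ends. The columns of $X$ satisfy $\|x_j\|^2\le\mathsf{snr}$. We allow $\mathsf{snr}=\infty$, meaning no constraint, and then set $\gamma=1$. The capacity is $C=\frac1T\sup I(X;Y)$. We abbreviate $n=n_r$ and put

$$m=\min\{n_t,T\},\qquad d_m=mT-\binom m2,\qquad d=\min\Big\{d_m,\binom T2\Big\}.$$

Thus $d_m$ is the number of free entries of an $m\times T$ trapezoidal matrix.

### B. Parameter space

We use the reduction of [1, Sec. II]. For $q=(q_{ij})_{i<j}$, let $\Sigma(q)$ be the symmetric matrix with unit diagonal and off-diagonal entries $q_{ij}$. Let $P_q$ be the law of $\mathrm{sign}(\mathcal N(0,\Sigma(q)))$.

Put $b_j=x_j/\sqrt{1+\|x_j\|^2}$. Given $X$, the rows of $Y$ are i.i.d. with law $P_q$, where $q_{ij}=b_i^{\mathsf T}b_j$. After a rotation, the vectors $b_j$ form an $m\times T$ trapezoidal matrix. Hence

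$$TC=\sup I(q;Y),\qquad q\in\mathcal Q_{\gamma,m}:=\{(b_i^{\mathsf T}b_j)_{i<j}:\ b_j\in\mathbb R^m,\ \|b_j\|^2\le\gamma\}. \tag{3}$$

Since $Y$ takes finitely many values, finitely supported laws of $q$ suffice. For $\gamma=1$, including the vectors with $\|b_j\|=1$ does not change the supremum, because $P_q$ is continuous in $q$. Note that $\mathcal Q_{\gamma,m}=\gamma\mathcal Q_{1,m}$, and that this set lies in the convex set

$$\mathcal Q_{\gamma,T}=\{q:\Sigma(q)\succeq(1-\gamma)\mathbf I\}.$$

The number $d$ is the dimension of the $m$-factor model of factor analysis [8, Thm. 2], less the $T$ scales that the signs do not see.

### C. Main result

**Theorem 1.** *For every $\beta\in(0,1]$ there is a constant $c_\beta$ such that, for all $T\ge2$, $n_t\ge\beta T$, $n_r\ge1$ and $0<\mathsf{snr}\le\infty$,*

$$\Big|\,C-\frac d{2T}\ln\Big(1+\frac{\gamma^2n_r}T\Big)\Big|\le c_\beta T .$$

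*In particular, for $n_t\ge T$, the capacity is within $c_1T$ of $\frac{T-1}4\ln(1+\gamma^2n_r/T)$, where $c_1$ is absolute.*

Our upper bounds share a starting point. Suppose that $U$ and $Y$ are independent given $q$, and let $Q_U$ be a law on $\{\pm1\}^T$ determined by $U$. Then

$$I(q;Y)\le I(q;U)+I(q;Y\mid U)\le I(q;U)+n\,\mathbb E\,\mathrm{KL}(P_q\|Q_U). \tag{4}$$

The second step uses the standard fact that replacing the output law by any reference law bounds a mutual information from above.

## III. Lower bound

We apply the scheme of [1, Sec. V-A] to a suitable subset of the correlations.

**Lemma 1.** *For every $m\in[T]$, there is a set $\mathcal J$ of $d$ pairs such that the projection of $\mathcal Q_{1,m}$ on the coordinates in $\mathcal J$ has volume $\mathcal V\ge e^{-cT^2}T^{-d/2}$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *For all $n_t,n_r\ge1$, $T\ge2$ and $0<\mathsf{snr}\le\infty$,*

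$$TC\ge\frac d2\ln\frac{2\gamma^2n}{\pi^3e}+\ln\mathcal V. \tag{5}$$

*Consequently, $TC\ge\frac d2\ln(1+\gamma^2n/T)-cT^2$.*

*Proof.* Draw $q_{\mathcal J}$ uniformly from the projection of $\mathcal Q_{\gamma,m}$, and complete it measurably to a point of $\mathcal Q_{\gamma,m}$. Its differential entropy is $h(q_{\mathcal J})=\ln(\gamma^d\mathcal V)$.

Let $\hat p_{ij}$ be the fraction of rows of $Y$ whose entries $i$ and $j$ differ. It has mean $\frac1\pi\arccos q_{ij}$ and variance at most $1/(4n)$. So $\hat q_{ij}=\cos(\pi\hat p_{ij})$ has mean squared error at most $\pi^2/(4n)$. The Gaussian maximum entropy bound gives

$$I(q;Y)\ge h(q_{\mathcal J})-h(q_{\mathcal J}-\hat q_{\mathcal J})\ge\ln(\gamma^d\mathcal V)-\frac d2\ln\frac{\pi^3e}{2n},$$

which is (5). The second claim follows from Lemma 1, from $C\ge0$, and from $\ln(1+x)\le\ln2+\max\{0,\ln x\}$. ∎

## IV. Upper bound: Two special cases

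### A. Low SNR

**Proposition 2.** *If $\gamma\le1/2$, then $TC\le\frac d2\ln(1+\gamma^2n/T)+cT^2$ for every $n_t$.*

*Proof.* Let $q,q'\in\mathcal Q_{1/2,T}$, with matrices $\Sigma,\Sigma'\succeq\mathbf I/2$. Data processing and the formula for the symmetrized Gaussian divergence give

$$\mathrm{KL}(P_q\|P_{q'})\le\tfrac12\mathrm{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)\le4\|q-q'\|^2.$$

Projecting an estimate onto the convex set $\mathcal Q_{1/2,T}$ does not increase its error. So for any estimate $\hat q(U)$, (4) yields

$$I(q;Y)\le I(q;U)+4n\,\mathbb E\|q-\hat q\|^2. \tag{6}$$

Write $q$ as the off-diagonal part of $\gamma B^{\mathsf T}B$, where $B$ is $m\times T$ trapezoidal and $\|B\|_{\mathrm F}^2\le T$. Let $G$ be trapezoidal with independent standard normal free entries. For $0<r\le1$, put $U_r=B+rG/\sqrt T$. The Gaussian channel bound gives

$$I(q;U_r)\le\frac{d_m}2\ln\Big(1+\frac{T^2}{d_mr^2}\Big)\le d_m\ln\frac1r+\frac{T^2}2 .$$

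Moreover, $\|U_r^{\mathsf T}U_r-B^{\mathsf T}B\|_{\mathrm F}\le2r\|G\|+r^2\|G\|^2/\sqrt T$. Thus $U_r$ provides an estimate with $\mathbb E\|q-\hat q\|^2\le c\gamma^2r^2T$. Taking $r^{-2}=1+\gamma^2n/T$ in (6) proves the claim with $d_m$ in place of $d$.

Next take $U=(U_1,\hat q)$, where $\hat q$ is $q$ plus independent $\mathcal N(0,\mathbf I/n)$ noise. Since $U_1$ locates $q$ with mean squared error at most $c\gamma^2T$,

$$I(q;U)\le\frac{T^2}2+\frac12\binom T2\ln\Big(1+\frac{c\gamma^2n}T\Big).$$

The last term of (6) is now $4\binom T2$. This proves the claim with $\binom T2$ in place of $d$. ∎

### B. Bounded coherence time

For fixed $T$, we use the classical covering bound on mutual information (see [12]) and three results of real geometry.

- The volumes of the members of a bounded semialgebraic family are given by a polynomial in globally subanalytic functions of the parameter and their logarithms [13], [14, Thm. 1.3]. Such a function is definable in the structure $\mathbb R_{\mathrm{an},\exp}$.
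- This structure is o-minimal [15]. In particular, definable maps do not increase dimension.
- A bounded definable set of dimension $k$ is a finite union of images of $(0,1)^k$ under $C^1$ maps with bounded derivatives [16, Thm. 2.3].

**Proposition 3.** *For each $T\ge2$, there is a constant $c(T)$ such that $TC\le\frac d2\ln n+c(T)$ for all $n_t$, $n_r$ and $\mathsf{snr}\le\infty$.*

*Proof.* The set $\mathcal Q_{1,m}$ is semialgebraic, of dimension at most $d$. The probability $P_q(y)$ is the fraction of $\mathcal B$ occupied by $\{u:\ y_j(\Sigma(q)^{1/2}u)_j>0\text{ for all }j\}$. By the three results above, the set $\{\sqrt{P_q}\}\subset\mathbb R^{2^T}$ is covered by $O_T(n^{d/2})$ balls of radius $n^{-1/2}$ with centers in the set.

Let $U$ be the index of a ball that contains $\sqrt{P_q}$, and let $\sqrt p$ be its center. Put $\tilde p=p+1/n$ and $Q_U=\tilde p/(1+2^T/n)$. In each coordinate, $|\sqrt{P_q}-\sqrt{\tilde p}|\le2/\sqrt n\le2\sqrt{\tilde p}$. Using $\ln x\le x-1$, we obtain

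$$\mathrm{KL}(P_q\|Q_U)\le\sum_y\frac{(P_q(y)-\tilde p(y))^2}{\tilde p(y)}\le\frac{64\cdot2^T}n .$$

The claim follows from (4). ∎

## V. Upper bound: Arbitrary SNR and large $T$

Proposition 3 gives no control on the growth of $c(T)$. This section supplies the correct order.

**Proposition 4.** *If $m\ge\beta T$ and $T\ge64/\beta$, then every law of $q$ on $\mathcal Q_{1,m}$ satisfies*

$$I(q;Y)\le\frac d2\ln\Big(1+\frac nT\Big)+cT^2,$$

*where $c$ depends only on $\beta$.*

Set

$$K=4/\beta,\qquad\delta=1/(64K),\qquad\epsilon=\sqrt{T/n}.$$

If $\epsilon>e^{-K}$, then $I(q;Y)\le nT\ln2\le e^{2K}T^2$ and we are done. In the rest of the argument, including Lemmas 2–4, we therefore assume $\epsilon\le e^{-K}$ and $T\ge16K$.

### A. Scales of the unquantized output

Let $\Omega\succeq0$ be a $T\times T$ matrix with diagonal entries in $[1,4]$, and let $w\sim\mathcal N(0,\Omega)$. Independently of $w$, let $g_1,\dots,g_T$ be i.i.d. with law $\kappa(g)\,dg/g$, where

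$$\kappa(g)\propto e^{-g^2-1/g}\ \text{ for }g>0,\qquad\kappa(g)=0\ \text{ for }g\le0.$$

Put $t_j=g_j/w_j$. The vector $t$ has the same signs as $w$, and it records roughly how close each $w_j$ is to zero. Its *scale* is the vector $a(t)$ with entries $\max\{0,\lceil\log_2|t_j|\rceil\}$.

For $a\in\{0,1,2,\dots\}^T$, define

$$D_a=\mathrm{diag}(2^{-a_j}),\qquad A_a=(\Omega+D_a^2)^{-1},\qquad\Delta_a=\det(\mathbf I+D_a^{-1}\Omega D_a^{-1})^{1/2},$$

$$\psi(a)=\delta\|a\|_1+\ln\Delta_a,\qquad s(a)=e^{-K\psi(a)/T}\in(0,1].$$

Up to $O(T)$, the number $\psi(a)$ will be the cost of disclosing a vector associated with the scale $a$. The next lemma shows that this cost is typically $O(T)$, however singular $\Omega$ is.

**Lemma 2.** *Uniformly in $\Omega$ and $T$, we have $\mathbb E\,s(a(t))^{-8}\le c$, and each moment of $g_j$, $1/g_j$ and $|\ln|t_j||$ is bounded.*

*Proof.* See Appendix B. ∎

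### B. A common ellipsoid

**Lemma 3.** *For each $\Omega$ as above, there are a matrix $R\succ0$, scales $a^1,\dots,a^T$, and a random matrix $\Lambda=[\lambda_1\cdots\lambda_T]\in\mathbb R^{T\times T}$ with the following properties. Write $s_i=s(a^i)$, $S=\mathrm{diag}(s_i)$ and $\Psi=\sum_i\psi(a^i)$. Then $s_1\ge\dots\ge s_T\ge\epsilon$, and:*

*(a) $\|R^{-1}A_a^{1/2}\|\le1/s(a)$ whenever $s(a)\ge\epsilon$, and $\|R^{-1}e_j\|\le c$ for all $j$.*

*(b) The columns of $R^{-1}\Lambda S$ have norm at most $3$, and $|\det(R^{-1}\Lambda S)|\ge e^{-T/2}$.*

*(c) $\lambda_i^{\mathsf T}\Omega\lambda_i\le9$ for all $i$, and $\|R\|\le8^T\|\Lambda\|\le e^{c(T+\Psi)}$.*

*(d) $\Lambda$ has a density bounded by $e^{cT^2+\Psi}\nu$, where $\nu$ is a probability density that does not depend on $\Omega$.*

*Proof.* See Appendix C. ∎

### C. The auxiliary variable

If $d=\binom T2$, we enlarge $m$ to $T$. This leaves $d$ unchanged and can only increase the capacity. So either $m=T$, or $m<T$ and $d=d_m$. In both cases,

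$$d=d_m-T+T\,\mathbb 1(m<T). \tag{7}$$

Fix a finitely supported law of $q$. We build $U$ in three steps.

*1) Random rescaling.* Let $N=\lceil1/\epsilon\rceil$. Independently of $q$, draw $\rho_1,\dots,\rho_T$ i.i.d. and uniform on $\{1+i/N:0\le i<N\}$. Put $\theta=(q,\rho)$ and $\Omega=\mathrm{diag}(\rho)\Sigma(q)\mathrm{diag}(\rho)$. The signs of $\mathcal N(0,\Omega)$ still have law $P_q$.

By (3), we can write

$$\Omega=F^{\mathsf T}F,\qquad F=\begin{bmatrix}F_0\\ \mathrm{diag}(\sigma)\end{bmatrix},\qquad F_0\in\mathbb R^{m\times T},\quad\sigma\in[0,2]^T.$$

When $m=T$, we take $\sigma=0$.

*2) Choice of coordinates.* Given $\theta$, draw $\Lambda$ as in Lemma 3. Multiply $F_0$ on the left by an orthogonal matrix so that $V=F_0\Lambda$ is trapezoidal. Write

$$R^{-1}\Lambda S=OM,$$

with $O$ orthogonal and $M$ upper triangular with positive diagonal. Let $\tau=(1+8^T\|\Lambda\|)^{-1}$. Set $\tau_j=\sigma_j+\tau$ if $m<T$, and $\tau_j=0$ if $m=T$.

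*3) Perturbation.* Let $G$ be $m\times T$ trapezoidal with standard normal free entries, and let $\xi_1,\dots,\xi_T$ be uniform on $[-1,1]$. All of these are independent of each other and of $(\theta,\Lambda)$. Define

$$E=\begin{bmatrix}n^{-1/2}GO^{\mathsf T}R^{-1}\\ \epsilon\,\mathrm{diag}(\tau_j\xi_j)\end{bmatrix},\qquad F'=F+E=\begin{bmatrix}V'\Lambda^{-1}\\ \mathrm{diag}(\sigma')\end{bmatrix}, \tag{8}$$

where $V'=V+n^{-1/2}GMS^{-1}$ is trapezoidal and $\sigma'_j=\sigma_j+\epsilon\tau_j\xi_j$.

We take $U=(\Lambda,V',\sigma')$. It determines $F'$, and it is generated independently of $Y$ given $q$.

**Lemma 4.** *There is a law $Q_{F'}$ on $\{\pm1\}^T$, depending only on $F'$ and $\epsilon$, such that*

$$\mathbb E\big[\mathrm{KL}(P_q\|Q_{F'})\mid\theta,\Lambda\big]\le cT\epsilon^2.$$

*Proof.* See Appendix D. ∎

### D. Proof of Proposition 4

By Lemma 4, the last term of (4) is at most $cT^2$. It remains to bound

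$$I(q;U)=I(\theta;\Lambda)+I(\theta;V'\mid\Lambda)+I(\theta;\sigma'\mid\Lambda,V')-I(\rho;U\mid q). \tag{9}$$

*First term.* Lemma 3(d) gives

$$I(\theta;\Lambda)\le\mathbb E\Psi+cT^2. \tag{10}$$

*Second term.* Lemma 3 gives $\|V\|_{\mathrm F}^2\le9T$ and $\|MS^{-1}\|_{\mathrm F}^2\le9T/\epsilon^2$. Hence $\mathbb E\|V'\|_{\mathrm F}^2\le18T$. Comparison with independent $\mathcal N(0,1/T)$ entries yields

$$h(V')\le\frac{d_m}2\ln\frac{2\pi}T+9T^2.$$

Column $j$ of $G$ has $m_j=\min\{j,m\}$ free entries. The map $G\mapsto GMS^{-1}$ is triangular on these entries, so

$$h(V'\mid\theta,\Lambda)=\frac{d_m}2\ln\frac{2\pi e}n+\mathbb E\sum_jm_j\ln\frac{M_{jj}}{s_j}.$$

By Lemma 3(b), $M_{jj}\le3$ and $\prod_jM_{jj}\ge e^{-T/2}$. Therefore

$$\sum_jm_j\ln M_{jj}\ge T\sum_j\ln(M_{jj}/3)\ge-cT^2.$$

Also, $m_j\ge\beta j$, and $\ln(1/s_j)$ is nonnegative and nondecreasing in $j$. Chebyshev's sum inequality gives

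$$\sum_jm_j\ln\frac1{s_j}\ge\frac{\beta T}2\sum_j\ln\frac1{s_j}=\frac{\beta K}2\Psi=2\Psi.$$

Combining these bounds,

$$I(\theta;V'\mid\Lambda)\le d_m\ln\frac1\epsilon-2\,\mathbb E\Psi+cT^2. \tag{11}$$

*Third term.* This term vanishes if $m=T$. Otherwise, given $(\theta,\Lambda,V')$, the variables $\sigma_j'$ are independent, with density $1/(2\epsilon\tau_j)$ on their supports. As a reference density we use

$$\big[2(|x|+\tau)\ln(1+3/\tau)\big]^{-1},\qquad x\in[-3,3],$$

which depends only on $\Lambda$. We have $|\sigma'_j|\le3$ and $|\sigma_j'|+\tau\le2\tau_j$. So the density ratio is at most $(2/\epsilon)\ln(1+3/\tau)$, which is at most $c(T+\Psi)/\epsilon$ by Lemma 3(c). Since $T\ln(1+\Psi/T)\le\Psi$,

$$I(\theta;\sigma'\mid\Lambda,V')\le T\,\mathbb 1(m<T)\ln\frac1\epsilon+\mathbb E\Psi+cT^2. \tag{12}$$

*Fourth term.* This term recovers what $U$ spends on the irrelevant scales $\rho$, as in bits-back coding [10]. We have $\|Fe_j\|=\rho_j$, and Lemma 3(a) gives $\mathbb E\|Ee_j\|^2\le c\epsilon^2$. Hence the integer $N\rho_j-\lfloor N\|F'e_j\|\rfloor$ has a bounded second moment, and therefore bounded entropy. It follows that $H(\rho_j\mid U)\le c$ and

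$$I(\rho;U\mid q)\ge T\ln\frac1\epsilon-cT. \tag{13}$$

Insert (10)–(13) in (9). The terms in $\mathbb E\Psi$ cancel, and (7) gives $I(q;U)\le d\ln(1/\epsilon)+cT^2$. This proves Proposition 4. ∎

### E. Proof of Theorem 1

Proposition 1 is the lower bound, and Proposition 2 is the upper bound for $\gamma\le1/2$. For $\gamma>1/2$, we have $1+n/T\le4(1+\gamma^2n/T)$. The upper bound then follows from Proposition 4 when $T\ge64/\beta$, and from Proposition 3 for the finitely many smaller values of $T$. ∎

## VI. Asymptotic regimes

### A. Large arrays and high SNR

Since $d\ge m(T-1)/2\ge\beta T^2/4$, Theorem 1 has the following immediate consequences.

**Corollary 1.** *Fix $\beta\in(0,1]$, and let $T\ge2$ and $n_t\ge\beta T$.*

1. *Along any sequence of parameters with $\gamma^2n_r/T\to\infty$, we have $C\sim\frac d{2T}\ln(\gamma^2n_r/T)$.*
2. *For every $n_r$, raising $\mathsf{snr}$ from $1$ to $\infty$ increases $C$ by at most $(2c_\beta+1)T$.*

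Every fixed pair $(n_t,T)$ satisfies the hypothesis for some $\beta$. The coefficient of $\ln n_r$ is therefore always $d/(2T)$. It reaches its maximum $(T-1)/4$ exactly when $\binom{T-m}2\le m$, which requires about $T-\sqrt{2T}$ transmit antennas.

The capacity under an average power constraint lies between the peak-limited capacity and the unconstrained one. So for $\mathsf{snr}\ge1$, Theorem 1 also holds under an average power constraint, with a larger constant.

### B. The constant term for $n_t\ge T$

**Corollary 2.** *Fix $n_t\ge T\ge2$ and $0<\mathsf{snr}<\infty$. As $n_r\to\infty$,*

$$C=\frac{T-1}4\ln\frac{2\gamma_*^2n_r}{\pi^3e}+\frac1T\ln\mathrm{Vol}(\mathcal Q_{1,T})+o(1), \tag{14}$$

*where $\gamma_*=\gamma_*(\mathsf{snr},T)$ satisfies, for an absolute constant $c$,*

$$\frac{\mathsf{snr}}{1+\mathsf{snr}}\le\gamma_*\le\min\{\mathsf{snr},c\}.$$

The volume in (14) is computed in closed form in [1, Lemma 4].

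*Proof.* Formula (14) is (1) with $\gamma_*=\frac\pi2(\alpha/\mathrm{Vol}(\mathcal Q_{1,T}))^{1/d}$. Comparison with (5) gives $\gamma_*\ge\gamma$. Comparison with Theorem 1, together with Lemma 1, gives $\gamma_*\le c$.

For the remaining bound, write the unquantized vector as $u+\sqrt{1-\gamma}\,z$. Here $u\sim\mathcal N(0,\Sigma(q)-(1-\gamma)\mathbf I)$, and $z$ is an independent standard Gaussian vector. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$k_j=\partial_{u_j}\ln\Phi\big(y_ju_j/\sqrt{1-\gamma}\big).$$

By Plackett's identity [19], the derivative of a Gaussian density in $q_{ij}$ equals its mixed derivative in the means $i$ and $j$. Hence $\partial_{q_{ij}}\ln P_q(y)=\mathbb E[k_ik_j\mid y]$.

Given $u$, the $k_j$ are independent. With $x=u_j/\sqrt{1-\gamma}$,

$$\mathbb E[k_j^2\mid u]=\frac1{1-\gamma}\cdot\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}\le\frac2{\pi(1-\gamma)}.$$

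The inequality is equivalent to $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which follows by enclosing a centered square in its circumscribed disc.

By Jensen's inequality, each diagonal entry of $J(q)$ is at most $\big(\frac{2}{\pi(1-\gamma)}\big)^2$. Hadamard's inequality and $\gamma/(1-\gamma)=\mathsf{snr}$ then give $\alpha\le(2\,\mathsf{snr}/\pi)^d\,\mathrm{Vol}(\mathcal Q_{1,T})$. This is $\gamma_*\le\mathsf{snr}$. ∎

**Remark 1.** Thus $\gamma_*/\gamma\to1$ as $\mathsf{snr}\to0$, uniformly in $T$. The low SNR formula displayed in [1, Sec. VI-B] has $\gamma^2/(2\pi^3e)$ where (14) has $2\gamma^2/(\pi^3e)$. The latter is the value consistent with the Fisher information computed there, and with the exact result of [1] for $T=2$.

## VII. Discussions

### A. Coherent vs. non-coherent communication

With channel knowledge at the receiver and $n_t\ge3$, the large-$n_r$ capacity contains a term that grows like $\frac{n_t-2}4\ln\mathsf{snr}$ [1, Sec. III]. Corollary 1 shows that no such term survives without channel knowledge. For $n_t\ge T$, the divergent gap in [1] therefore came from the converse. The scheme proposed there, with uniform correlations and pairwise sign comparisons, is within $O(T)$ of the capacity for every $n_r$ and every SNR.

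### B. Open problems and extensions

The exact value of $\gamma_*$ for $T>3$ remains unknown, and so does the existence of its limit as $T\to\infty$. Our bounds do not give the order of the capacity when $\gamma^2n_r/T$ is small. The lower bound holds with an absolute constant for every $n_t$, but the constant in the upper bound depends on $\beta$. The regime $n_t/T\to0$ thus needs a different argument. We have not treated complex fading or multi-bit quantizers.

## Appendix

### A. Proof of Lemma 1

Let $k=\min\{m,\binom{T-m}2\}$, so that $d=\binom m2+m(T-m)+k$. Let $\mathcal J$ consist of all pairs that meet $[m]$, together with a set $\mathcal J'$ of $k$ pairs inside $\{m+1,\dots,T\}$. Consider the following parameters:

- a symmetric $m\times m$ matrix $W$ with zero diagonal and $\|W\|\le1/4$;
- a vector $r\in[1/2,1]^k$;
- vectors $u_j\in[-\frac1{2\sqrt T},\frac1{2\sqrt T}]^m$ for $m<j\le T$.

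By the norm bound for random matrices, applied to the two triangular halves of $W$, the admissible $W$ fill at least half of a cube of side $1/(c\sqrt T)$. So the parameter domain has volume at least $e^{-cT^2}T^{-(d-k)/2}$.

Let $\Theta=W+\mathrm{diag}(r_1,\dots,r_k,1,\dots,1)$. Its eigenvalues lie in $[1/4,5/4]$. The vectors $b_l=\Theta^{1/2}e_l$ for $l\le m$ and $b_j=\Theta^{1/2}u_j$ for $j>m$ have norm at most one. They define a point of $\mathcal Q_{1,m}$ whose coordinates in $\mathcal J$ are

$$W,\qquad p_j=\Theta u_j\quad(j>m),\qquad q_{ij}=p_i^{\mathsf T}\Theta^{-1}p_j\quad(\{i,j\}\in\mathcal J').$$

With $W$ and the $p_j$ fixed, $\partial q_{ij}/\partial r_l=-u_{il}u_{jl}$. The absolute Jacobian of the whole map is therefore

$$(\det\Theta)^{T-m}|f(u)|,\qquad f(u)=\det[u_{il}u_{jl}]_{\{i,j\}\in\mathcal J',\,l\in[k]},$$

with $f=1$ if $k=0$.

The polynomial $f$ is a signed sum of distinct multilinear monomials of degree $2k$. Multiply it by the sign of one monomial and average over $u$. All other monomials average to zero, so the mean of $|f|$ is at least $(4\sqrt T)^{-2k}$.

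Finally, fix a point of the image. A preimage with nonzero Jacobian corresponds to a nondegenerate solution $r$ of the $k$ equations $p_i^{\mathsf T}\mathrm{adj}(\Theta)p_j=q_{ij}\det\Theta$. These have degree at most $T$, so Bézout's theorem allows at most $T^k$ such solutions. The area formula gives

$$\mathcal V\ge e^{-cT^2}\,T^{-(d-k)/2}\,4^{-m(T-m)}\,(16T)^{-k}\,T^{-k}.$$

Since $k\le T$, the lemma follows. ∎

### B. Proof of Lemma 2

The moments of $g_j$ and $1/g_j$ are finite by the choice of $\kappa$. The variance of $w_j$ lies in $[1,4]$, so for $x\ge1$,

$$\mathbb P(|t_j|>x)\le c/x,\qquad\mathbb P(|t_j|<1/x)\le c/x. \tag{15}$$

This bounds the moments of $|\ln|t_j||$.

Write $w_j=f_j^{\mathsf T}z$, with $z$ standard Gaussian and $\|f_j\|^2\le4$. Fix $a$, and let $\mathcal I=\{j:a_j\ge1\}$. The event $a(t)=a$ forces $g_j>2^{a_j-1}|w_j|$ for all $j\in\mathcal I$. Since $\mathbb P(g_j>x)\le ce^{-x^2/2}$,

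$$\mathbb P(a(t)=a)\le c^T\,\mathbb E\exp\Big(-\frac18\sum_{j\in\mathcal I}4^{a_j}w_j^2\Big)=c^T\det\Big(\mathbf I+\frac14\sum_{j\in\mathcal I}4^{a_j}f_jf_j^{\mathsf T}\Big)^{-1/2}.$$

Removing the factor $1/4$ multiplies the determinant by at most $4^T$. Adding the terms with $j\notin\mathcal I$ multiplies it by at most $5^T$. The resulting determinant is $\Delta_a^2$. Hence $\mathbb P(a(t)=a)\le c^T/\Delta_a$.

Now let $a=a(t)$ be random. Summing over its values gives

$$\mathbb E\big[\Delta_ae^{-\delta\|a\|_1}\big]\le c^T(1-e^{-\delta})^{-T}. \tag{16}$$

By the Cauchy–Schwarz inequality and $32K\delta=1/2$,

$$\big(\mathbb E\,s(a)^{-8}\big)^2\le\mathbb E\Big[\big(\Delta_ae^{-\delta\|a\|_1}\big)^{16K/T}\Big]\cdot\mathbb E\,e^{\|a\|_1/(2T)}.$$

The first factor is bounded by (16) and Jensen's inequality, because $16K\le T$. By convexity, the second factor is at most $\max_j\mathbb Ee^{a_j/2}$. This is bounded by (15), because $1/2<\ln2$. ∎

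### C. Proof of Lemma 3

The set $\mathcal A=\{a:s(a)\ge\epsilon\}$ is finite, since $\psi(a)\ge\delta\|a\|_1$. It contains $0$, because $\psi(0)\le\frac T2\ln5\le T$ and hence $s(0)\ge e^{-K}$. Let

$$\mathcal K=\bigcup_{a\in\mathcal A}s(a)A_a^{1/2}\mathcal B,$$

and let $R\mathcal B$, with $R\succ0$, be the ellipsoid of least volume containing $\mathcal K$. The first part of (a) is the inclusion $\mathcal K\subset R\mathcal B$. For $a=0$ it gives $R^{-2}\preceq e^{2K}(\Omega+\mathbf I)$, which proves the second part.

By John's theorem [17], there are finitely many unit vectors $u_l\in R^{-1}\mathcal K$ and weights $\omega_l>0$ with $\sum_l\omega_lu_lu_l^{\mathsf T}=\mathbf I$ and $\sum_l\omega_l=T$. The Cauchy–Binet formula yields

$$1\le\frac{T^T}{T!}\max\det[u_{l_1}\cdots u_{l_T}]^2,$$

which is the Dvoretzky–Rogers bound [18]. So there are $p_1,\dots,p_T\in\mathcal K$ with $|\det[p_1\cdots p_T]|\ge e^{-T/2}\det R$. Choose $a^i\in\mathcal A$ with $p_i\in s(a^i)A_{a^i}^{1/2}\mathcal B$. Order the points so that $s_1\ge\dots\ge s_T$.

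We replace the columns $p_i$, one at a time, by random columns $s_i\lambda_i$. At step $i$, the determinant is a nonzero linear function $p\mapsto v^{\mathsf T}p$ of column $i$. Write $A=A_{a^i}$. Draw $u$ uniformly from the unit ball centered at $2A^{1/2}v/\|A^{1/2}v\|$, and set $\lambda_i=A^{1/2}u$. Then

$$v^{\mathsf T}(s_i\lambda_i)\ge s_i\|A^{1/2}v\|\ge|v^{\mathsf T}p_i|,$$

so the absolute determinant does not decrease. Also $\|u\|\le3$, so $s_i\lambda_i\in3R\mathcal B$. This proves (b).

The bound $\|u\|\le3$ also reads

$$\lambda_i^{\mathsf T}\Omega\lambda_i+\|D_{a^i}\lambda_i\|^2\le9. \tag{17}$$

In particular, $\|\lambda_i\|\le3e^{\|a^i\|_1}\le3e^{\Psi/\delta}$. By (b) and the inequality of arithmetic and geometric means, the product of the $T-1$ largest singular values of $R^{-1}\Lambda S$ is at most $18^{T/2}$. The smallest one is therefore at least $(18e)^{-T/2}\ge8^{-T}$. Since $R=\Lambda S(R^{-1}\Lambda S)^{-1}$, we get $\|R\|\le8^T\|\Lambda\|$. This proves (c).

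For (d), consider the probability density

$$\nu_0(\lambda)=\sum_a(1-e^{-\delta})^Te^{-\delta\|a\|_1}\,\frac{\det D_a}{3^T\,\mathrm{Vol}(\mathcal B)}\,\mathbb 1(\|D_a\lambda\|\le3),$$

where the sum runs over all scales. Given the earlier columns, $\lambda_i$ has density $\Delta_{a^i}\det D_{a^i}/\mathrm{Vol}(\mathcal B)$ on its support. By (17), this is at most $c^Te^{\psi(a^i)}\nu_0(\lambda_i)$. Multiplying over $i$ gives (d), with $\nu=\nu_0^{\otimes T}$. ∎

### D. Proof of Lemma 4

Fix $\theta$ and $\Lambda$. Let $z$ be standard Gaussian in $\mathbb R^{m+T}$, with density $\phi$, and let $w=F^{\mathsf T}z$. Define $g$ and $t$ as in Section V-A. The triple $(z,g,t)$ is independent of $E$. With respect to $dz\prod_jdt_j/|t_j|$, the pair $(z,t)$ has density $\phi(z)\prod_j\kappa(t_jw_j)$.

*1) The reference law.* Let $\kappa_*(x)=\frac14e^{-|\ln|x||}$, so that $\int_{\mathbb R}\kappa_*(x)\,dx/|x|=1$. The columns of $F'$ are almost surely nonzero. With $w'=F'^{\mathsf T}z'$, the function

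$$\phi(z')\prod_j\big[(1-\epsilon^2)\kappa(t_jw_j')+\epsilon^2\kappa_*(t_j)\big] \tag{18}$$

is then a probability density in $(z',t)$. Let $Q_{F'}$ be the law of $\mathrm{sign}(t)$ under (18).

Let $\Pi=\Pi(t,E)$ be any square matrix with $\|\Pi\|\le1/3$, and put $z'=(\mathbf I-\Pi)z$. For fixed $E$, compare the law of $(z',t)$ with (18), and apply data processing to $\mathrm{sign}(t)$. Averaging over $E$ gives

$$\mathbb E\,\mathrm{KL}(P_q\|Q_{F'})\le\mathbb E\Big[L_0+\sum_{j=1}^TL_j\Big], \tag{19}$$

where

$$L_0=\frac{\|z'\|^2-\|z\|^2}2-\ln\det(\mathbf I-\Pi),\qquad L_j=\ln\frac{\kappa(g_j)}{(1-\epsilon^2)\kappa(t_jw_j')+\epsilon^2\kappa_*(t_j)}.$$

Whatever $\Pi$ is, for $j\ge1$ we have

$$L_j\le c\,(1+|\ln|t_j||)\ln(1/\epsilon). \tag{20}$$

*2) The exceptional event.* Write $s=s(a(t))$, and define

$$\eta=\frac\epsilon s\Big(2+\frac{\|G\|}{\sqrt T}\Big),\qquad\mathcal G=\{\eta\le1/4\}.$$

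The event $\mathcal G$ is determined by $(t,E)$ and is invariant under $E\mapsto-E$. Lemma 2 gives $\mathbb E\eta^8\le c\epsilon^8$, so $\mathbb P(\mathcal G^c)\le c\epsilon^8$.

On $\mathcal G^c$ we take $\Pi=0$, so that $L_0=0$. By (20) and the Cauchy–Schwarz inequality, this event contributes at most $cT\epsilon^4\ln(1/\epsilon)\le cT\epsilon^2$ to (19).

*3) The change of variables on $\mathcal G$.* Let $D=\mathrm{diag}(1/t_j)$ and $A=(\Omega+D^2)^{-1}$. Then $A\preceq A_{a(t)}$ and $\|A^{1/2}D\|\le1$. We also have $\mathrm{diag}(\sigma)^2\preceq\Omega$ and $\tau\|R\|\le1$. So whenever $s\ge\epsilon$, Lemma 3(a) gives

$$\|R^{-1}A^{1/2}\|\le\frac1s,\qquad\|\mathrm{diag}(\tau_j)A^{1/2}\|\le1+\frac1s\le\frac2s. \tag{21}$$

On $\mathcal G$ we have $s\ge\epsilon$, and (8) and (21) imply $\|EA^{1/2}\|\le\eta$. On this event, set

$$A'=(F'^{\mathsf T}F'+D^2)^{-1},\qquad\Pi=F'A'E^{\mathsf T},\qquad v=DA'E^{\mathsf T}z.$$

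Since $F'^{\mathsf T}F'A'=\mathbf I-D^2A'$, we get $w'=w+Dv$. That is,

$$t_jw_j'=g_j+v_j. \tag{22}$$

The matrix $N_0=\left[\begin{smallmatrix}F\\D\end{smallmatrix}\right]A^{1/2}$ has orthonormal columns, and $N_1=\left[\begin{smallmatrix}F'\\D\end{smallmatrix}\right]A^{1/2}$ satisfies $\|N_1-N_0\|\le\eta$. So the singular values of $N_1$ lie in $[1-\eta,1+\eta]$. On this interval $|x^{-1}-x|\le3\eta$, whence

$$\|N_1(N_1^{\mathsf T}N_1)^{-1}-N_0\|\le4\eta.$$

Moreover,

$$\begin{bmatrix}F'\\D\end{bmatrix}A'E^{\mathsf T}=N_1(N_1^{\mathsf T}N_1)^{-1}A^{1/2}E^{\mathsf T}.$$

Define $\Pi^0=FAE^{\mathsf T}$, $v^0=DAE^{\mathsf T}z$ and $r=v-v^0$. We obtain

$$\|\Pi\|\le\frac\eta{1-\eta}\le\frac13,\qquad\|\Pi-\Pi^0\|\le4\eta^2,\qquad\|r\|\le4\eta^2\|z\|. \tag{23}$$

Both $\Pi^0$ and $v^0$ are odd in $E$.

*4) The term $L_0$.* Expanding the square and the logarithm, (23) gives on $\mathcal G$

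$$L_0\le\mathrm{tr}\,\Pi^0-z^{\mathsf T}\Pi^0z+c\eta^2(T+\|z\|^2).$$

The first two terms are integrable on $\mathcal G$ and odd in $E$, so they average to zero. Hence $\mathbb E[L_0\mathbb 1_{\mathcal G}]\le cT\epsilon^2$.

*5) A fourth moment bound.* Condition on $(z,t)$ with $s\ge\epsilon$. By (8), $v_j^0$ is a sum of two terms. The first is a centered Gaussian, with variance at most $\|z\|^2/(ns^2)$ by (21). The second is $\epsilon\sum_i\xi_iz_{m+i}W_{ij}$, where $W=\mathrm{diag}(\tau_i)AD$ satisfies $\|W\|\le2/s$. For the second term,

$$\sum_j\mathbb E\Big(\sum_i\xi_iz_{m+i}W_{ij}\Big)^4\le3\sum_j\Big(\sum_iW_{ij}^2z_{m+i}^2\Big)^2\le3\|W\|^4\|z\|_4^4,$$

because every row and column of $W$ has norm at most $\|W\|$. Using $\|z\|^4\le2T\|z\|_4^4$ for the first term, we get

$$\mathbb E\big[\|v^0\|_4^4\mid z,t\big]\le c(\epsilon/s)^4\|z\|_4^4.$$

Put $\chi_j=|v_j^0|+|r_j|^{1/2}$. The last display, (23), Lemma 2 and the Cauchy–Schwarz inequality yield

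$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_j\chi_j^4\Big]\le cT\epsilon^4. \tag{24}$$

*6) The terms $L_j$.* Let $\ell(g)=g^2+1/g$, and put

$$\Xi_j=c\,(g_j+1/g_j)^3(1+|\ln|t_j||).$$

The moments of $\Xi_j$ are bounded, by Lemma 2. We claim that on $\mathcal G$,

$$L_j\le2\epsilon^2+\ell'(g_j)v_j^0+\Xi_j\big(\chi_j^2+\chi_j^3\ln(1/\epsilon)\big). \tag{25}$$

Suppose first that $|v_j^0|$ and $|r_j|$ are both at most $g_j/4$. By (22),

$$L_j\le2\epsilon^2+\ell(g_j+v_j)-\ell(g_j).$$

On $[g_j/2,3g_j/2]$ we have $\ell''\le c(1+g_j^{-3})$. Also $|r_j|\le\chi_j^2$ and $v_j^2\le(2+g_j)\chi_j^2$. Taylor's formula gives (25).

Otherwise, $1\le4(1+1/g_j)\chi_j$. Multiplying the right side of (20) by the cube of this last quantity gives $L_j\le\Xi_j\chi_j^3\ln(1/\epsilon)$. In the same way, $|\ell'(g_j)v_j^0|\le\Xi_j\chi_j^2$. So (25) holds in this case too.

The term $\ell'(g_j)v_j^0\mathbb 1_{\mathcal G}$ is integrable and odd in $E$, so its mean is zero. Hölder's inequality and (24) then give

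$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{j=1}^TL_j\Big]\le cT\big(\epsilon^2+\epsilon^3\ln(1/\epsilon)\big)\le cT\epsilon^2.$$

Together with steps 2 and 4, this bounds (19) by $cT\epsilon^2$. ∎
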